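\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\setlist{topsep=4pt plus 1pt,itemsep=1.5pt,parsep=1pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf 1}
\newcommand{\sg}{\mathsf{s}}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathcal R}
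\newcommand{\Slin}{S_{\mathrm{lin}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{Sharp stability of the speciation partition under score error}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much mass a score error of small $L^2$ size $\delta$ can move between the cells of the speciation partition of a reverse diffusion. The data consist of two compactly supported, convexly separated classes; the approximate score is used down to a positive cutoff, and the exact posterior below it. Bozorgnia bounded this mass by $5.5\sqrt{F\delta}$, where $F$ bounds the density $f$ of the log-odds in the transition layer. We show that the worst case over all cutoffs and all data laws in dimension $d\ge2$ with a given $F$ is asymptotic to $(96F^2\delta^2)^{1/3}$. For a fixed data law the worst case is linear in $\delta$, with an explicit dimension-free bound, and we identify its slope at $\delta=0$. In dimension one, and for uniformly bounded errors, the slope is given by linear response. For unrestricted errors in dimension $d\ge2$ it is always strictly larger: we construct errors that collect a few trajectories in tiny traps and carry them across the interface. Under an explicit condition on the noise level and the separation, this mechanism alone is optimal and the slope equals $\sqrt{8f(0)}$. For two equal atoms in dimension $d\ge2$, that formula holds precisely up to a critical noise level, where the slope has a corner.
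\end{abstract}

\medskip
\noindent\textbf{Keywords:} score-based diffusion models; speciation; committor functions; score error; linear response; Doob transform.

\noindent\textbf{MSC 2020:} 60J60, 60H10, 49J45, 62H30.

\section{Introduction}\label{sec:intro}

A score-based diffusion model \cite{Song2021} turns noise into data by solving a stochastic differential equation, the \emph{reverse SDE}, whose drift contains the score of the noised data law. When the data fall into classes, a trajectory selects its class in an intermediate range of noise levels, a phenomenon known as \emph{speciation} \cite{Raya2023,Biroli2024}. Bozorgnia \cite{Boz} describes it by a partition of the state space: each noisy state is assigned to the class in which the sampler is most likely to end. For the exact score this is the Bayes partition.

A trained score is accurate only in mean square, so one would like to know how far its partition can be from the exact one. Let $M(\delta)$ be the largest mass on which the two can disagree when the integrated $L^2$ score error is at most $\delta$. As in \cite{Boz}, the approximate score is used from a time $t$ down to a cutoff $t_0>0$, and the exact posterior is used below the cutoff. For two convexly separated classes, \cite[Corollary~5.6]{Boz} gives
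\begin{equation}\label{eq:old}
M(\delta)\le w(t)+2\sqrt2\,\delta,\qquad\text{and}\qquad M(\delta)\le5.5\sqrt{F_t\,\delta}\quad\text{if }\delta\le0.9F_t .
\end{equation}
Here $w(t)$ is the mass of the transition layer, and $F_t$ is the maximum over that layer of the density $f_t$ of the log-odds. We determine how far \eqref{eq:old} can be improved.

\emph{Related work.} The bounds \eqref{eq:old} are the only estimates for $M(\delta)$ that we know. They rest on Girsanov's theorem, the usual way of converting score error into sampling error \cite{SongDurkan2021,Chen2023}. For the law of the output, the limits of that method are examined in \cite{Giapitzakis2026,Khelifa2026}, and Zhou \cite{Zhou2026} shows that a small score error does not guarantee Wasserstein convergence. Marta and Causin \cite{MartaCausin2026,CausinMarta2026} compute how a small perturbation of the score shifts the bifurcations of the noised density, and Garnier-Brun et al.\ \cite{GarnierBrun2026} study speciation under random, rapidly decorrelating errors. In statistical classification, errors in a posterior probability are converted into errors of the plug-in rule by the comparison inequalities of Audibert and Tsybakov \cite{AudibertTsybakov2007}. If the log-odds have a bounded density, this argument gives the exponent $\frac23$ for an $L^2$ error and the exponent $1$ for a uniform error.

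\emph{The price of changing a decision.} Let $u$ be the difference of the two class probabilities at a state near the interface. Gently reweighting the paths that start from this state reverses its decision at a relative-entropy cost of about $u^2/2$, which leads to the exponent $\frac23$. A score, however, sees only the current state, and the noise soon erases the information that a path began in a thin layer. For a fixed data law this restores the exponent $1$.

One would then expect the constant to follow by linearizing in the score error. In dimension at least two it does not. A drift can act before the starting point is forgotten: it can collect a fraction $|u|$ of the paths in tiny balls and move the balls deep into the other cell, at a cost of about $|u|$. On the layer $\{|u|<\eta\}$ this reverses a mass $4f_t(0)\eta$ at the cost $\delta^2=2f_t(0)\eta^2$, to leading order. The reversed mass $\sqrt{8f_t(0)}\,\delta$ has the same order as the linear response. The appearance of an extra term from many tiny sets is reminiscent of homogenization in perforated domains \cite{CioranescuMurat1982}.

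\emph{Main results.} For two compactly supported, convexly separated classes we prove the following.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \emph{The worst case over data laws.} Always $M(\delta)\le\min\{w(t),7(F_t\delta)^{2/3}\}+8\delta^2$. For $d\ge2$ and small $\delta$ we compute exactly the supremum of $M(\delta)$ over all cutoffs and all data laws with $F_t\le F$. It is asymptotic to $(96F^2\delta^2)^{1/3}$ (Theorem~\ref{thm:uniform}).
\item \emph{A dimension-free linear bound.} With $h$ the noise level, $g$ the gap and $D$ the largest distance between the classes, $M(\delta)\le9\sqrt{(1+\kappa)F_t}\,\delta+8\delta^2$, where $\kappa=\sqrt{h^2+D^2/2}\,/g$ (Theorem~\ref{thm:linear}).
\item \emph{The exact slope.} The limit $S=\lim_{\delta\downarrow0}M(\delta)/\delta$ exists. For $d=1$ it is the linear-response value $\Slin$, which is also the slope in every dimension for uniformly bounded errors. For $d\ge2$ it is given by a variational formula, and $S^2\ge\Slin^2+4f_t(0)$ (Theorem~\ref{thm:slope}, Corollary~\ref{cor:slope}).
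\item \emph{A closed form and a threshold.} If $d\ge2$ and $\kappa\le1$, then $S=\sqrt{8f_t(0)}$ for every cutoff. For two equal atoms in dimension $d\ge2$ and a fixed cutoff, this formula holds precisely up to a time $t_*$, where $S$ is not differentiable (Corollary~\ref{cor:slope}, Proposition~\ref{prop:twoatoms}).
\end{enumerate}

Section~\ref{sec:setting} recalls the framework of \cite{Boz}. Section~\ref{sec:uniform} proves (i); its upper bounds follow the classical comparison argument, and the matching example is new. Section~\ref{sec:linear} proves (ii). Section~\ref{sec:slope} contains the main construction and proves (iii) and (iv), with one estimate for $d=1$ deferred to Appendix~\ref{app:line}.

\section{Setting and problem formulation}\label{sec:setting}

\paragraph{Notation.} We write $\varphi_\tau$ for the density of $N(0,\tau\Id)$, $\varphi$ for the standard normal density on $\R$, and $\sg(\lambda):=(1+e^{-\lambda})^{-1}$. A law and its density share a symbol. Unspecified constants $C$ may depend on the data law, on $d,t_0,t$, and on parameters that are being held fixed.

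\subsection{Data, reverse dynamics, and the exact partition}

Throughout, $p_0=w_1\nu_1+w_2\nu_2$ is a probability measure on $\R^d$ with $w_1,w_2>0$. The class laws $\nu_k$ have compact supports $K_k$, and for some unit vector $v$ and some $g>0$,
\begin{equation}\label{eq:sep}
v\cdot(z_1-z_2)\ge g\qquad(z_1\in K_1,\ z_2\in K_2).
\end{equation}
We put $D:=\max_{z_k\in K_k}|z_1-z_2|$. The forward Ornstein--Uhlenbeck process $X$, started from $p_0$, satisfies $e^tX_t\overset{d}{=}X_0+h_tZ$, with $Z$ an independent standard Gaussian vector and $h_t^2=e^{2t}-1$.

\emph{Data coordinates.} Fix $0<t_0<t$ and set $h:=h_t$ and $\tau_0:=h^2-h_{t_0}^2$. We multiply the state at forward time $t'\in[t_0,t]$ by $e^{t'}$ and index it by $\tau:=h^2-h_{t'}^2\in[0,\tau_0]$. The reverse SDE becomes
\begin{equation}\label{eq:sde}
\dd Y_\tau=\nabla\log\rho_\tau(Y_\tau)\dd\tau+\dd W_\tau,\qquad\rho_\tau:=p_0*\varphi_{h^2-\tau}.
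\end{equation}
By compactness of the support, all spatial derivatives of the drift of order at least one are bounded. We write $\rho:=\rho_0$, and $\Prob_y,\E_y$ for the process started at $Y_0=y$. By time reversal (\cite{Anderson1982,HaussmannPardoux1986}; see \cite[Theorem~3.1]{Boz}), if $Y_0\sim\rho$, then $Y_\tau\sim\rho_\tau$, and given $Y_\tau=z$ the path $(Y_{\tau-s})_{s\le\tau}$ is a Brownian motion started at $z$. The density of $Y_\tau$ under $\Prob_y$ is
\begin{equation}\label{eq:kernel}
P_\tau(y,z)=\varphi_\tau(y-z)\,\rho_\tau(z)/\rho(y).
\end{equation}

\emph{The margin.} Let $\Lambda_\tau$ be the posterior log-odds of class~1 at noise variance $h^2-\tau$. The \emph{margin} $u_\tau:=\tanh(\Lambda_\tau/2)$ is the difference of the two posterior probabilities. We abbreviate $\Lambda:=\Lambda_0$ and $u:=u_0$. The Bayes cells are $\{u>0\}$ and $\{u<0\}$, and the interface is $\Gamma:=\{u=0\}$. By \cite[Corollary~3.2 and Theorem~5.1(a)]{Boz}, $U_\tau:=u_\tau(Y_\tau)$ is a martingale, so that $\dd U_\tau=\nabla u_\tau(Y_\tau)\cdot\dd W_\tau$, and
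\begin{equation}\label{eq:grad}
\frac{g\,(1-u_\tau^2)}{2(h^2-\tau)}\le v\cdot\nabla u_\tau\le|\nabla u_\tau|\le\frac{D\,(1-u_\tau^2)}{2(h^2-\tau)}.
\end{equation}
Under $\rho$ the log-odds $\Lambda$ have a continuous positive density $f_t$ \cite[Appendix~A]{Boz}. Put $F_t:=\max_{|\lambda|\le\log3}f_t(\lambda)$ and $w(t):=\rho(|u|<\frac12)$. Since $|\Lambda|\le2|u|\log3$ when $|u|\le\frac12$,
\begin{equation}\label{eq:layer}
\rho(|u|\le\eta)\le4.4\,F_t\,\eta\qquad(0<\eta\le\tfrac12).
\end{equation}

\emph{Level measures.} By \eqref{eq:grad}, for $a\in(-1,1)$ and $z\in v^\perp$ the line $z+\R v$ meets $\{u=a\}$ in a single point $y(z,a)$, which depends continuously on $(z,a)$. Let $\sigma_a$ be the image under $y(\cdot,a)$ of the measure $(\rho/\partial_vu)(y(z,a))\dd z$ on $v^\perp$; for $d=1$, $\dd z$ is a unit point mass. Then
\[
\rho=\int_{-1}^1\sigma_a\dd a,\qquad\text{and }\sigma:=\sigma_0\text{ has total mass }\sigma(\Gamma)=2f_t(0).
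\]
For $|a|\le\frac12$ the densities $(\rho/\partial_vu)(y(z,a))$ are bounded by a fixed Gaussian function of $z$. Dominated convergence therefore gives
\begin{equation}\label{eq:blowup}
\lim_{\lambda\downarrow0}\frac1\lambda\int\Psi\Big(\frac{u(y)}\lambda,y\Big)\rho(\dd y)=\int_\Gamma\int_\R\Psi(x,y)\dd x\,\sigma(\dd y)
\end{equation}
for every bounded measurable $\Psi$ that vanishes for large $|x|$ and is continuous at $(\dd x\otimes\sigma)$-almost every point.

\subsection{Learned samplers}

\begin{definition}\label{def:error}
A \emph{score error} is a bounded measurable field $\zeta:[0,\tau_0]\times\R^d\to\R^d$ that is Lipschitz in space, uniformly in time. Its \emph{size} $\delta(\zeta)$ is given by
\[
\delta(\zeta)^2:=\tfrac12\|\zeta\|^2,\qquad\|\zeta\|^2:=\int_0^{\tau_0}\!\!\int|\zeta_\tau|^2\dd\rho_\tau\dd\tau .
\]
We denote by $\HH$ the Hilbert space of all measurable fields with $\|\zeta\|<\infty$. The \emph{learned sampler} is \eqref{eq:sde} with $\zeta_\tau$ added to the drift; its law and expectation are $\hat\Prob_y$ and $\hat\E_y$. The \emph{hybrid margin} $\hat u_\tau(z)$ is the expectation of $U_{\tau_0}$ for the learned sampler started at $z$ at time $\tau$. With $\hat u:=\hat u_0$, the \emph{disagreement set} is $A(\zeta):=\{\hat u>0\}\triangle\{u>0\}$.
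\end{definition}

These are the objects of \cite[Section~5.3]{Boz}. Indeed, an approximate score $\hat s$ in Ornstein--Uhlenbeck coordinates corresponds to $\zeta_\tau(e^{t'}x)=e^{-t'}(\hat s_{t'}-s_{t'})(x)$, and $|\!\dd\tau|=2e^{2t'}\dd t'$. Hence $\delta(\zeta)^2=\int_{t_0}^t\E|\hat s_{t'}-s_{t'}|^2(X_{t'})\dd t'$, and $(1+\hat u)/2$ is the hybrid committor of class~1.

Inside time integrals, fields are evaluated at $(\tau,Y_\tau)$. Girsanov's theorem gives
\begin{equation}\label{eq:k}
k(y):=\KL(\Prob_y\,\|\,\hat\Prob_y)=\tfrac12\E_y\int_0^{\tau_0}|\zeta|^2\dd\tau,\qquad\int k\dd\rho=\delta(\zeta)^2,
\end{equation}
and Pinsker's inequality gives, for every bounded path functional $\Psi$,
\begin{equation}\label{eq:pinsker}
|\hat\E_y\Psi-\E_y\Psi|\le\sup|\Psi|\,\sqrt{2k(y)}.
\end{equation}
The same statements hold on every subinterval of $[0,\tau_0]$.

\subsection{Problem formulation}

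Let
\[
M(\delta):=\sup\{\rho(A(\zeta)):\ \delta(\zeta)\le\delta\},
\]
and let $M_B(\delta)$ be the same supremum restricted to errors with $\sup|\zeta|\le B$.

\begin{problem}\label{pb:main}
Determine the behaviour of $M(\delta)$ as $\delta\downarrow0$:
\begin{enumerate}[label=\textbf{(\alph*)},leftmargin=2.2em]
\item in the worst case over all data laws and cutoffs with a given bound on $F_t$, which is the only information used by the second estimate in \eqref{eq:old};
\item for a fixed data law and a fixed cutoff.
\end{enumerate}
\end{problem}

\section{The worst case over data laws}\label{sec:uniform}

Let $I(\lambda):=\frac\lambda2\tanh\frac\lambda2-\log\cosh\frac\lambda2$ be the relative entropy of the Bernoulli law with parameter $\sg(\lambda)$ with respect to a fair coin. It is even, increasing in $|\lambda|$, and equal to $\lambda^2/8+O(\lambda^4)$. The next theorem answers Problem~\ref{pb:main}(a).

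\begin{theorem}[The exponent $\frac23$]\label{thm:uniform}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For every $\delta>0$, $M(\delta)\le\min\{w(t),\,7(F_t\delta)^{2/3}\}+8\delta^2$.
\item Fix $d\ge2$, $t>0$ and $F>0$. Let $0<\varepsilon\le\log3$ with $2F\varepsilon<1$, and let $\delta^2=F\int_{-\varepsilon}^\varepsilon I(\lambda)\dd\lambda$. The supremum of $M(\delta)$ over all $t_0\in(0,t)$ and all convexly separated data laws on $\R^d$ with $F_t\le F$ equals $2F\varepsilon$. As $\delta\downarrow0$ it is therefore $(1+o(1))(96F^2\delta^2)^{1/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) On $A=A(\zeta)$ we have $|u|\le|\hat u-u|\le\sqrt{2k}$ by \eqref{eq:pinsker}. Hence $\rho(A)\le\rho(|u|\le\eta)+2\delta^2/\eta^2$. The choice $\eta=\frac12$ gives the first bound. The choice $\eta=\min\{\frac12,(\delta^2/F_t)^{1/3}\}$ and \eqref{eq:layer} give the second.

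(b) \emph{Upper bound.} Given a path, toss a coin with success probability $(1+U_{\tau_0})/2$. By data processing, $k$ is at least the relative entropy of the Bernoulli law with parameter $(1+u)/2$ with respect to the one with parameter $(1+\hat u)/2$. On $A$ the number $\frac12$ lies between these parameters, so $k\ge I(\Lambda)$. Therefore
\[
I(\varepsilon)\rho(A)\le\delta^2+\int\big(I(\varepsilon)-I(\Lambda)\big)_+\dd\rho\le\delta^2+F\int_{-\varepsilon}^\varepsilon\big(I(\varepsilon)-I(\lambda)\big)\dd\lambda=2F\varepsilon I(\varepsilon).
\]

\emph{The data law.} Fix $F'\in(0,F)$. Since $2F'\varepsilon<1$, there is a smooth compactly supported probability density $f\le F'$ on $\R$ that is positive on $[-2,2]$ and equals $F'$ on $[-\varepsilon,\varepsilon]$. Draw $\xi\sim f$, and given $\xi$ choose class~1 with probability $\sg(\xi)$. For a large number $L$ put
\[
X_0:=\big(L\xi,\ \pm\tfrac1{2L},\ 0,\dots,0\big),
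\]
with the sign $+$ for class~1. Then \eqref{eq:sep} holds with $g=1/L$, and
\begin{equation}\label{eq:example}
\Lambda(y)=\Lambda^{L}\Big(\frac{y_1}L\Big)+\frac{y_2}{Lh^2},\qquad\Lambda^L:=\log\frac{(\sg f)*\varphi_{h^2/L^2}}{((1-\sg)f)*\varphi_{h^2/L^2}}.
\end{equation}
The function $\Lambda^L$ is increasing, because the derivative of $\sg(\Lambda^L)$ is a positive multiple of the posterior covariance of $\xi$ and $\sg(\xi)$. As $L\to\infty$ it tends to the identity in $C^1([-2,2])$. Hence the class-conditional densities of the first term in \eqref{eq:example}, multiplied by the class weights, tend to $\sg f$ and $(1-\sg)f$ uniformly on $[-\frac32,\frac32]$. Given the class, the second term is an independent Gaussian variable whose mean and variance tend to $0$. Thus $f_t\to f$ uniformly on $[-\log3,\log3]$, and $F_t\le F$ for large $L$.

\emph{The score error.} For $\eta>0$ let $\tilde\lambda(\xi):=-\eta\xi$ if $|\xi|<\varepsilon$, and $\tilde\lambda(\xi):=\xi$ otherwise. Define $\tilde p_0$ like $p_0$, with class probability $\sg(\tilde\lambda(\xi))$. The relative entropy $\KL(p_0\|\tilde p_0)$ does not depend on $L$ and tends to $F'\int_{-\varepsilon}^\varepsilon I<\delta^2$ as $\eta\downarrow0$. Fix $\eta$ so that it is less than $\delta^2$, and let the learned sampler use the exact score of $\tilde p_0$. By Tweedie's formula, $\zeta_\tau$ is a difference of two posterior means divided by $h^2-\tau$, so it is bounded and Lipschitz. The forward path laws started from $p_0$ and $\tilde p_0$ have relative entropy $\KL(p_0\|\tilde p_0)$. Restricting them to $[t_0,t]$ and conditioning on the state at time $t$ gives, by \eqref{eq:k}, $\delta(\zeta)^2\le\KL(p_0\|\tilde p_0)<\delta^2$ for every cutoff.

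\emph{The disagreement.} Let $\tilde\Lambda$ be the log-odds of $\tilde p_0$ at noise level $h$; it has the form \eqref{eq:example} with $\sg\circ\tilde\lambda$ in place of $\sg$. Evaluated at $X_0+hZ$, the pair $(\Lambda,\tilde\Lambda)$ tends in probability to $(\xi,\tilde\lambda(\xi))$ as $L\to\infty$. Hence $\rho(\Lambda\tilde\Lambda<0)\to2F'\varepsilon$. Now fix $L$ and let $t_0\downarrow0$. By \cite[Theorem~3.1]{Boz}, the learned sampler converges almost surely to a sample from the posterior under $\tilde p_0$. In \eqref{eq:example} at noise level $h_{t_0}$, the first term stays bounded and the second tends to $\pm\infty$ according to the class of that sample. Therefore $\hat u\to\tanh(\tilde\Lambda/2)$ pointwise, and $\liminf\rho(A(\zeta))\ge\rho(\Lambda\tilde\Lambda<0)$. Letting $L\to\infty$ and then $F'\uparrow F$ proves the lower bound. The asymptotic formula follows from $\delta^2\sim F\varepsilon^3/12$.
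\end{proof}

In this example the gap tends to zero. The layer $\{|\Lambda|<\varepsilon\}$ then becomes much thicker than the noise level, so a trajectory remembers having started there. For a fixed data law this cannot happen when $\varepsilon$ is small.

\section{A fixed data law: a linear bound}\label{sec:linear}

\subsection{Linear response and its remainder}

The \emph{response} to a field $\zeta$ is
\begin{equation}\label{eq:R}
\RR\zeta(y):=\E_y\int_0^{\tau_0}\zeta\cdot\nabla u_\tau\dd\tau .
\end{equation}
The remainder $\hat u-u-\RR\zeta$ is controlled by the relative entropy at the same starting point, however large the error is. The coefficient $1$ in front of $k$ in \eqref{eq:remainder} will determine the sharp constant.

\begin{proposition}\label{prop:expansion}
Let $\zeta$ be a score error, and let $T\le\tau_0$ be a stopping time such that $|U_\tau|\le\beta$ for $\tau\le T$. Then
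\[
\Big|\hat\E_yU_T-u(y)-\E_y\int_0^T\zeta\cdot\nabla u_\tau\dd\tau+\tfrac12\E_y\int_0^TU_\tau|\zeta|^2\dd\tau\Big|\le\tfrac\beta2\,\E_y\int_0^T|\zeta|^2\dd\tau .
\]
In particular, with $Q(y):=\frac12\E_y\int_0^{\tau_0}|U_\tau||\zeta|^2\dd\tau$,
\begin{equation}\label{eq:remainder}
|\hat u-u-\RR\zeta|\le k+Q\le2k .
\end{equation}
The same holds for samplers started at any later time.
\end{proposition}

\begin{proof}
The density of $\hat\Prob_y$ with respect to $\Prob_y$ up to time $T$ is $e^\xi$, where $\xi:=\int_0^T\zeta\cdot\dd W-\frac12\int_0^T|\zeta|^2\dd\tau$. By It\^o's isometry and the martingale property of $U$,
\[
\E_y[U_T\,\xi]=\E_y\int_0^T\zeta\cdot\nabla u_\tau\dd\tau-\tfrac12\E_y\int_0^TU_\tau|\zeta|^2\dd\tau .
\]
The expression to be bounded is therefore $\E_y[U_T(e^\xi-1-\xi)]$. The variable $e^\xi-1-\xi$ is nonnegative and has mean $\frac12\E_y\int_0^T|\zeta|^2\dd\tau$. For \eqref{eq:remainder} take $T=\tau_0$ and $\beta=1$.
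\end{proof}

\subsection{The response on a level set}

The next estimate expresses the loss of memory: the response cannot concentrate on a thin layer.

\begin{proposition}[Trace inequality]\label{prop:trace}
Let $\kappa:=\sqrt{h^2+D^2/2}\,/g$. For every $\zeta\in\HH$ and $a\in(-1,1)$, the integral \eqref{eq:R} converges absolutely $\sigma_a$-almost everywhere, and
\begin{equation}\label{eq:trace}
\int|\RR\zeta|^2\dd\sigma_a\le\kappa\,\|\zeta\|^2 .
\end{equation}
If $\zeta_\tau=0$ for $\tau>s$, then $\kappa$ may be replaced by $C\sqrt s$, with $C$ independent of $a$.
\end{proposition}

\begin{proof}
\emph{Spreading of a level set.} By \eqref{eq:kernel}, for $\psi\ge0$,
\begin{equation}\label{eq:omega}
\int\E_y\psi(Y_\tau)\,\sigma_a(\dd y)=\int\psi\,\omega_{\tau,a}\dd\rho_\tau,\qquad\omega_{\tau,a}(z):=\int_{v^\perp}\frac{\varphi_\tau(y(z',a)-z)}{\partial_vu(y(z',a))}\dd z'.
\end{equation}
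Bound the Gaussian factor in the direction $v$ by $(2\pi\tau)^{-1/2}$, integrate the other factors, and use \eqref{eq:grad}. This gives
\begin{equation}\label{eq:omegabound}
\omega_{\tau,a}\le\frac{2h^2}{g\,(1-a^2)\sqrt{2\pi\tau}}.
\end{equation}

\emph{Speed of the decision.} Let $u(y)=a$, $r:=D/(2h)$ and $m(\tau):=r^2\tau/(h^2-\tau)$, so that $m'=D^2/(4(h^2-\tau)^2)$ and $\tau^{-1}=h^{-2}(1+r^2/m)$. The function $x(\tau):=\E_y(1-U_\tau^2)$ satisfies $-x'=\E_y|\nabla u_\tau|^2\le m'x$ by \eqref{eq:grad}. Hence $x(0)-x(\tau)\le(1-a^2)(1-e^{-m(\tau)})$. Since $\tau^{-1/2}$ is positive and decreasing, this comparison of distribution functions yields
\begin{equation}\label{eq:speed}
\E_y\int_0^{\tau_0}\frac{|\nabla u_\tau|^2}{\sqrt\tau}\dd\tau\le\frac{1-a^2}h\int_0^\infty\sqrt{m+r^2}\,\frac{e^{-m}}{\sqrt m}\dd m\le\frac{1-a^2}h\sqrt{\pi\big(\tfrac12+r^2\big)}.
\end{equation}
The last step is Jensen's inequality for the probability density $e^{-m}/\sqrt{\pi m}$, whose mean is $\frac12$.

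\emph{Conclusion.} By the Cauchy--Schwarz inequality, $(\E_y\int|\zeta||\nabla u_\tau|\dd\tau)^2$ is at most the left side of \eqref{eq:speed} times $\E_y\int\sqrt\tau\,|\zeta|^2\dd\tau$. Integrating against $\sigma_a$ and using \eqref{eq:omega}--\eqref{eq:omegabound} gives \eqref{eq:trace} with the constant $(h/g)\sqrt{1+2r^2}=\kappa$. If $\zeta$ vanishes after time $s$, only the integral over $[0,s]$ is needed in \eqref{eq:speed}, and it is at most $2(1-a^2)m'(\tau_0)\sqrt s$.
\end{proof}

From now on, $\|\RR\|$ denotes the norm of $\RR:\HH\to L^2(\sigma)$. Thus $\|\RR\|^2\le\kappa$.

\begin{theorem}[The exponent $1$]\label{thm:linear}
For every dimension, every cutoff and every $\delta>0$,
\[
M(\delta)\le9\sqrt{(1+\kappa)F_t}\;\delta+8\delta^2 .
\]
Moreover, for every score error $\zeta$ and every $\eta>0$,
\begin{equation}\label{eq:outside}
\rho\big(A(\zeta)\cap\{|u|>\eta\}\big)\le4(1+\kappa)\,\delta(\zeta)^2/\eta .
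\end{equation}
\end{theorem}

\begin{proof}
On $A(\zeta)$ we have $|u|\le|\RR\zeta|+2k$ by \eqref{eq:remainder}. Dividing by $|u|$ and using $x\le\frac12(1+x^2)$ gives $1\le|\RR\zeta|^2/u^2+4k/|u|$ there. By \eqref{eq:trace},
\[
\int_{\{|u|>\eta\}}\frac{|\RR\zeta|^2}{u^2}\dd\rho\le\kappa\|\zeta\|^2\int_{|a|>\eta}\frac{\dd a}{a^2}=\frac{4\kappa\,\delta(\zeta)^2}\eta,
\]
and \eqref{eq:outside} follows from \eqref{eq:k}. Let $\eta:=\delta\sqrt{(1+\kappa)/F_t}$. If $\eta\le\frac12$, then \eqref{eq:layer} and \eqref{eq:outside} give $M(\delta)\le8.4F_t\eta$. Otherwise $w(t)\le2.2F_t\le4.4F_t\eta$, and Theorem~\ref{thm:uniform}(a) applies.
\end{proof}

\section{The exact slope}\label{sec:slope}

\subsection{Moving traps}

For $d\ge2$, a score error can divert a prescribed fraction of the paths from each starting point to a class of its choice, and pay only for their removal. Below, $|\alpha(y)|$ is that fraction and the sign of $\alpha(y)$ selects the class. The first stage of the construction is a Doob transform \cite{Doob1957}.

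\begin{proposition}[Diverting paths]\label{prop:traps}
Let $d\ge2$. Let $\zeta$ be a score error that vanishes for $\tau$ near $0$, with hybrid margin $\hat u$, and let $\alpha:\R^d\to[-\frac12,\frac12]$ be measurable. There are score errors $\zeta^{(n)}$, differing from $\zeta$ by gradient fields, whose hybrid margins tend to $(1-|\alpha|)\hat u+\alpha$ in $L^1(\rho)$, and
\[
\limsup_{n\to\infty}\delta(\zeta^{(n)})^2\le\delta(\zeta)^2-\int\log(1-|\alpha|)\dd\rho .
\]
\end{proposition}

\begin{proof}
The limiting margin and the cost are continuous in $\alpha\in L^1(\rho)$, so we may assume that $\alpha$ is continuous with compact support. Let $s>0$ be so small that $\zeta$ vanishes on $[0,2s]$. Divide a cube containing $\supp\alpha$ into finitely many small cubes. In the $i$th cube choose a point $z_i$, and let $\alpha_i$ be $\alpha(z_i)$ times its volume. Since $d\ge2$, we can choose the $z_i$ with distinct projections on $v^\perp$. Finally, take $L>0$ and $\varepsilon\in(0,s)$. We modify $\zeta$ on $[0,s+\varepsilon]$ and pass to the limit in the following order: $\varepsilon\downarrow0$, then $L\to\infty$, then the mesh tends to $0$, and last $s\downarrow0$.

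\emph{Step 1: collecting the paths.} Let $\psi_\varepsilon$ be a smooth probability density supported in $B(0,\varepsilon)$, and put
\[
G:=1-|\alpha|_\varepsilon+\sum_i|\alpha_i|\,\psi_\varepsilon(\cdot-z_i),\qquad H_\tau(y):=\E[G(Y_s)\mid Y_\tau=y],
\]
where $|\alpha|_\varepsilon:=|\alpha|*\psi_\varepsilon$ tends to $|\alpha|$ uniformly. On $[0,s]$ use the error $\nabla\log H_\tau$. It is bounded and Lipschitz, because $H\ge\frac12$ and both $G$ and the drift in \eqref{eq:sde} have bounded derivatives of every positive order. By It\^o's formula, the new sampler has density $G(Y_s)/H_0(y)$ with respect to $\Prob_y$ on $[0,s]$. By \eqref{eq:k} and $\log H_0\le H_0-1$, this stage adds to $\delta^2$ the amount
\[
\int\log H_0\dd\rho-\int\log G\dd\rho_s\le\int G\dd\rho_s-1-\int\log(1-|\alpha|_\varepsilon)\dd\rho_s .
\]
By convergence of Riemann sums, $\int G\dd\rho_s\to1$. The right side thus tends to $-\int\log(1-|\alpha|)\dd\rho$.

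\emph{Step 2: moving them.} For $\tau\in(s,s+\varepsilon]$ let $c_i(\tau):=z_i+\sgn(\alpha_i)\,L\frac{\tau-s}\varepsilon\,v$. Let $\chi$ be a smooth cutoff equal to $1$ on $B(0,2)$ and supported in $B(0,3)$, put $\gamma:=\varepsilon^{-7/3}$, and use the error
\[
\sum_i\nabla_y\Big[\chi\Big(\frac{y-c_i}\varepsilon\Big)\Big(\dot c_i\cdot(y-c_i)-\frac\gamma2|y-c_i|^2\Big)\Big].
\]
For small $\varepsilon$ the summands have disjoint supports. The field is bounded by $C\varepsilon^{-4/3}$ and is supported on a space-time set of volume at most $C\varepsilon^{d+1}$. It therefore adds at most $C\varepsilon^{d-5/3}$ to $\delta^2$, which tends to $0$ because $d\ge2$.

Suppose that the new sampler is in $B(z_i,\varepsilon)$ at time $s$. As long as $\Xi:=Y-c_i$ stays in $B(0,2\varepsilon)$, it solves $\dd\Xi=(-\gamma\Xi+\nabla\log\rho_\tau(Y))\dd\tau+\dd W$, with $\nabla\log\rho_\tau(Y)$ bounded independently of $\varepsilon$. Integration by parts gives
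\[
\int_s^\tau e^{-\gamma(\tau-\tau')}\dd W_{\tau'}=e^{-\gamma(\tau-s)}(W_\tau-W_s)+\gamma\int_s^\tau e^{-\gamma(\tau-\tau')}(W_\tau-W_{\tau'})\dd\tau'.
\]
Hence, until that exit time, $|\Xi|\le\varepsilon+C/\gamma+2[W]\gamma^{-4/9}$, where $[W]$ is the almost surely finite $\frac49$-H\"older seminorm of $W$ on $[0,\tau_0]$. Since $\gamma^{-4/9}=\varepsilon^{28/27}=o(\varepsilon)$, the sampler is within $2\varepsilon$ of $z_i+\sgn(\alpha_i)Lv$ at time $s+\varepsilon$, with probability tending to $1$ uniformly over $B(z_i,\varepsilon)$.

\emph{Step 3: the new margin.} After time $s+\varepsilon$ use $\zeta$, and let $\tilde u_\tau$ be the hybrid margin of the whole modified error. As $\zeta$ is bounded, its Girsanov density is bounded in $L^2$, so $1\mp\hat u_\tau\le C\sqrt{1\mp u_\tau}$. By \eqref{eq:grad}, it follows that $\hat u_\tau(z\pm Lv)\to\pm1$ as $L\to\infty$, uniformly in $\tau$ and locally uniformly in $z$. Step~2 therefore shows that, whenever $\alpha_i\ne0$,
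\[
\lim_{L\to\infty}\limsup_{\varepsilon\downarrow0}\sup_{B(z_i,\varepsilon)}|\tilde u_s-\sgn\alpha_i|=0 .
\]
On the other hand, \eqref{eq:pinsker} on $[s,s+\varepsilon]$ and the cost estimate of Step~2 give $\tilde u_s\to\hat u_s$ in $L^1(\rho_s)$ as $\varepsilon\downarrow0$. By \eqref{eq:kernel}, this also holds in $L^1(P_s(y,\cdot))$ for every $y$. Since $\tilde u_0(y)=\E_y[(G\tilde u_s)(Y_s)]/\E_yG(Y_s)$, the first two limits turn $\tilde u_0(y)$ into
\[
\frac{\E_y\big[((1-|\alpha|)\hat u_s)(Y_s)\big]+\sum_i\alpha_iP_s(y,z_i)}{\E_y\big[1-|\alpha(Y_s)|\big]+\sum_i|\alpha_i|P_s(y,z_i)} .
\]
As the mesh tends to $0$, this tends to $\E_y[((1-|\alpha|)\hat u_s+\alpha)(Y_s)]$. As $s\downarrow0$, the latter tends to $(1-|\alpha(y)|)\hat u(y)+\alpha(y)$, because $\alpha$ is continuous and $\E_y\hat u_s(Y_s)=\hat u(y)$. All margins lie in $[-1,1]$, so these limits also hold in $L^1(\rho)$. A diagonal choice of the parameters completes the proof.
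\end{proof}

\begin{remark}\label{rem:anyset}
Take $\zeta=0$, and on a Borel set $A$ let $\alpha$ have the sign of $-u$ and modulus slightly above $|u|/(1+|u|)$, with $\alpha=0$ elsewhere. For $d\ge2$ this gives $M(\delta)\ge\rho(A)$ whenever $\int_A\log(1+|u|)\dd\rho<\delta^2$. In particular $M(\delta)\ge\min\{1,\delta^2/\log2\}$ however small the transition layer is, so a term of order $\delta^2$ is needed in Theorems~\ref{thm:uniform}(a) and~\ref{thm:linear}.
\end{remark}

\subsection{The variational formula}

Let $\Theta$ be Huber's function \cite{Huber1964}: $\Theta(\ell):=\ell^2/2$ for $|\ell|\le1$, and $\Theta(\ell):=|\ell|-\frac12$ otherwise. Define
\begin{equation}\label{eq:J}
\Slin:=\sqrt2\sup_{\|\zeta\|=1}\int_\Gamma|\RR\zeta|\dd\sigma,\qquad
J:=\sup_{\zeta\in\HH}\Big\{\int_\Gamma\big(1+\Theta(\RR\zeta)\big)\dd\sigma-\tfrac12\|\zeta\|^2\Big\}.
\end{equation}
Both are finite by Proposition~\ref{prop:trace}, and $J\ge\sigma(\Gamma)>0$. The following theorem answers Problem~\ref{pb:main}(b).

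\begin{theorem}[Limiting slope]\label{thm:slope}
Fix a data law satisfying \eqref{eq:sep} and times $0<t_0<t$. As $\delta\downarrow0$:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item if $d\ge2$, then $M(\delta)/\delta\to2\sqrt J$;
\item if $d=1$, then $M(\delta)/\delta\to\Slin$;
\item for every $d\ge1$ and every fixed $B>0$, $M_B(\delta)/\delta\to\Slin$.
\end{enumerate}
\end{theorem}

\begin{proof}
If a margin $x$ has been shifted by $\ell$, the further shift needed to reverse its sign is
\[
c(x,\ell):=(|x|+\ell\sgn x)_+ .
\]
This function is $1$-Lipschitz in $\ell$. The integrals of $(1-c(x,\ell))_+$ over the two half-lines are $|\ell|+\frac12$ and $\frac12(1-|\ell|)_+^2$, and their sum is $1+\Theta(\ell)$. By homogeneity, for $\eta>0$,
\begin{equation}\label{eq:huber}
\int_\R\big(1-c(x,\ell)/\eta\big)_+\dd x=\eta\big(1+\Theta(\ell/\eta)\big)\le\eta+|\ell| .
\end{equation}

\emph{Step 1: lower bounds.} By Proposition~\ref{prop:trace}, the suprema in \eqref{eq:J} may be taken over smooth fields $\zeta$ with compact support in $(0,\tau_0)\times\R^d$. Fix such a field. Then $\ell:=\RR\zeta$ is bounded and continuous, and by \eqref{eq:remainder} the hybrid margin of $\lambda\zeta$ is $\hat u=u+\lambda\ell+O(\lambda^2)$, uniformly on $\R^d$. By \eqref{eq:blowup}, $\rho(A(\lambda\zeta))/\lambda\to\int|\ell|\dd\sigma$ as $\lambda\downarrow0$. Since $\delta(\lambda\zeta)=\lambda\|\zeta\|/\sqrt2$, this proves the lower bounds in (b) and (c).

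Now let $d\ge2$, and let $\zeta$ be such that the expression in braces in \eqref{eq:J} has a positive value $J(\zeta)$. Put
\[
c_\lambda:=c(u/\lambda,\ell),\qquad E_\lambda:=\{u\ne0,\ c_\lambda<1\},\qquad\alpha:=-\sgn(u)\,\lambda\big(c_\lambda+\sqrt\lambda\big)\one_{E_\lambda}.
\]
On $E_\lambda$ both $u$ and $\alpha$ are $O(\lambda)$, so for small $\lambda$
\[
\sgn(u)\big((1-|\alpha|)\hat u+\alpha\big)\le-\lambda^{3/2}+O(\lambda^2)<0 .
\]
Apply Proposition~\ref{prop:traps} to $\lambda\zeta$ and $\alpha$, and use \eqref{eq:blowup}. We obtain score errors of squared size at most $(b+o(1))\lambda^2$ whose disagreement sets have mass at least $(a-o(1))\lambda$, where, with $c=c(x,\ell(y))$,
\[
a:=\int_\Gamma\int_\R\one_{\{c<1\}}\dd x\dd\sigma,\qquad b:=\tfrac12\|\zeta\|^2+\int_\Gamma\int_\R c\,\one_{\{c<1\}}\dd x\dd\sigma>0 .
\]
By \eqref{eq:huber}, $a=J(\zeta)+b\ge2\sqrt{J(\zeta)b}$. Hence $\liminf M(\delta)/\delta\ge a/\sqrt b\ge2\sqrt{J(\zeta)}$, which gives the lower bound in (a).

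\emph{Step 2: compactness.} Let $\delta_j\downarrow0$, and let $\zeta_j$ be score errors with $\delta(\zeta_j)\le\delta_j$. We attach the index $j$ to the associated objects $A,\hat u,k,Q$, and put $\lambda_j:=\delta_j/\sqrt J$. After passing to a subsequence, we may assume that $\rho(A_j)/\lambda_j$ converges to its upper limit and that $\zeta_j/\lambda_j$ converges weakly in $\HH$ to a field $\zeta_\infty$, with $\|\zeta_\infty\|^2\le2J$. For $L>0$ and large $j$, the sets
\[
N_j:=\{y(z,a):\ |z|\le L,\ |a|\le L\lambda_j\}
\]
lie in a fixed compact set and have mass $O(\lambda_j)$. By \eqref{eq:outside} with $\eta=L\lambda_j$, and the Gaussian bound on the level measures,
\begin{equation}\label{eq:tight}
\lim_{L\to\infty}\limsup_{j\to\infty}\rho(A_j\setminus N_j)/\lambda_j=0 .
\end{equation}
It therefore suffices to estimate $\rho(A_j\cap N_j)$ for fixed $L$. Put $c_j:=c(u/\lambda_j,\RR\zeta_j/\lambda_j)$. On $A_j$ we have $\sgn(u)\hat u_j\le0$, and hence
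\begin{equation}\label{eq:price}
\lambda_jc_j\le|\hat u_j-u-\RR\zeta_j|\qquad\text{on }A_j .
\end{equation}
We claim that, for every $\eta>0$,
\begin{equation}\label{eq:claim}
\limsup_{j\to\infty}\frac1{\lambda_j}\int_{N_j}(1-c_j/\eta)_+\dd\rho\le\int_\Gamma\eta\big(1+\Theta(\RR\zeta_\infty/\eta)\big)\dd\sigma .
\end{equation}
To see this, fix $s>0$ and write $\RR^s\zeta:=\RR(\zeta\one_{\{\tau>s\}})$. By \eqref{eq:kernel}, $\RR^s\zeta(y)$ is the scalar product in $\HH$ of $\zeta$ with the field $\one_{\{\tau>s\}}\nabla u_\tau(z)\varphi_\tau(y-z)/\rho(y)$, which depends continuously on $y$ in $\HH$. Weak convergence therefore implies that $\RR^s\zeta_j/\lambda_j$ tends to the continuous function $\RR^s\zeta_\infty$, locally uniformly. The last statement of Proposition~\ref{prop:trace} and the Cauchy--Schwarz inequality on each level set give
\[
\frac1{\lambda_j}\int_{N_j}\big|(\RR-\RR^s)\zeta_j/\lambda_j\big|\dd\rho\le Cs^{1/4}.
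\]
Since $c$ is Lipschitz in $\ell$, \eqref{eq:blowup} and \eqref{eq:huber} yield \eqref{eq:claim} with $\RR^s\zeta_\infty$ in place of $\RR\zeta_\infty$ and an additional term $Cs^{1/4}/\eta$. As $s\downarrow0$, $\RR^s\zeta_\infty\to\RR\zeta_\infty$ in $L^2(\sigma)$, and the claim follows.

\emph{Step 3: the upper bound in (a).} Let $\pi_j(\tau,z):=\int_{N_j}\varphi_\tau(y-z)\dd y$. This is the probability that $Y_0\in N_j$ given $Y_\tau=z$, and \eqref{eq:omegabound} gives
\begin{equation}\label{eq:pi}
\pi_j(\tau,z)\le C\lambda_j/\sqrt\tau .
\end{equation}
By \eqref{eq:k},
\[
\delta(\zeta_j)^2-\int_{N_j}k_j\dd\rho=\tfrac12\int_0^{\tau_0}\!\!\int|\zeta_j|^2(1-\pi_j)\dd\rho_\tau\dd\tau .
\]
For each $s>0$, $\pi_j\to0$ uniformly on $\{\tau\ge s\}$. Weak lower semicontinuity of the norm, followed by $s\downarrow0$, gives
\begin{equation}\label{eq:budget}
\limsup_{j\to\infty}\lambda_j^{-2}\int_{N_j}k_j\dd\rho\le J-\tfrac12\|\zeta_\infty\|^2 .
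\end{equation}

Next, $\int_{N_j}Q_j\dd\rho\le\delta_j^2\sup_{\tau,z}|u_\tau(z)|\pi_j(\tau,z)$, and this supremum tends to $0$. For $\tau\ge s$ this follows from \eqref{eq:pi}. For $\tau\le s$, either $z$ is at distance more than $s^{1/4}$ from $N_j$, in which case $\pi_j\le\Prob(|Z|>s^{-1/4})$, or uniform continuity on a compact set bounds $|u_\tau(z)|$ by $L\lambda_j$ plus a quantity that tends to $0$ with $s$. Thus $\int_{N_j}Q_j\dd\rho=o(\lambda_j^2)$.

By \eqref{eq:price} and \eqref{eq:remainder}, $\one_{A_j}\le(1-c_j)_++(k_j+Q_j)/\lambda_j$. Integrating over $N_j$, and using \eqref{eq:claim} with $\eta=1$ and \eqref{eq:budget}, we get
\[
\limsup_{j\to\infty}\frac{\rho(A_j\cap N_j)}{\lambda_j}\le\int_\Gamma\big(1+\Theta(\RR\zeta_\infty)\big)\dd\sigma-\tfrac12\|\zeta_\infty\|^2+J\le2J .
\]
With \eqref{eq:tight}, this gives $\limsup\rho(A_j)/\delta_j\le2\sqrt J$.

\emph{Step 4: the upper bounds in (b) and (c).} In both cases
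\begin{equation}\label{eq:negligible}
\int_{N_j}|\hat u_j-u-\RR\zeta_j|\dd\rho=o(\lambda_j^2).
\end{equation}
For $d=1$ this is proved in Appendix~\ref{app:line}. If $|\zeta_j|\le B$, we split the time integral in \eqref{eq:k} at $s=\lambda_j^{4/3}$ and use \eqref{eq:pi}:
\[
\int_{N_j}k_j\dd\rho\le\tfrac12B^2s\,\rho(N_j)+C\lambda_j\delta_j^2/\sqrt s=O(\lambda_j^{7/3}).
\]
Then \eqref{eq:negligible} follows from \eqref{eq:remainder}. By \eqref{eq:price}, $\one_{A_j}\le(1-c_j/\eta)_++|\hat u_j-u-\RR\zeta_j|/(\eta\lambda_j)$. Combining \eqref{eq:huber}, \eqref{eq:tight}, \eqref{eq:claim} and \eqref{eq:negligible}, and letting $\eta\downarrow0$, we obtain
\[
\limsup_{j\to\infty}\frac{\rho(A_j)}{\lambda_j}\le\int_\Gamma|\RR\zeta_\infty|\dd\sigma\le\frac{\Slin\|\zeta_\infty\|}{\sqrt2}\le\Slin\sqrt J .
\]
That is, $\limsup\rho(A_j)/\delta_j\le\Slin$.
\end{proof}

\begin{corollary}[Failure of linear response]\label{cor:slope}
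Let $d\ge2$ and $S:=\lim_{\delta\downarrow0}M(\delta)/\delta$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\Slin^2+4f_t(0)\le S^2\le\Slin^2+8f_t(0)$. In particular, $S>\Slin$.
\item $S^2\ge8f_t(0)$, with equality if and only if $\|\RR\|\le1$. Consequently, if $h^2+D^2/2\le g^2$, then for every cutoff
\[
M(\delta)=(1+o(1))\sqrt{8f_t(0)}\;\delta\qquad(\delta\downarrow0).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Recall that $S^2=4J$ and $\sigma(\Gamma)=2f_t(0)$. (a) We have $\frac12+|\ell|\le1+\Theta(\ell)\le1+|\ell|$, and the supremum of $\int|\RR\zeta|\dd\sigma-\frac12\|\zeta\|^2$ is $\Slin^2/4$. (b) The choice $\zeta=0$ gives the inequality. If $\|\RR\|\le1$, this choice is optimal, because $\Theta(\ell)\le\ell^2/2$. If $\|\RR\zeta\|_{L^2(\sigma)}>\|\zeta\|$ for some $\zeta$, then $\lambda\zeta$ does strictly better for small $\lambda$, because $\lambda^{-2}\Theta(\lambda\ell)\uparrow\ell^2/2$ as $\lambda\downarrow0$. The last assertion follows from $\|\RR\|^2\le\kappa$.
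\end{proof}

\begin{remark}[Which errors are extremal]\label{rem:extremal}
When $d\ge2$ and $\|\RR\|\le1$, the slope is attained in the limit by moving traps alone, and hence by gradient fields. Their amplitude must diverge as $\delta\downarrow0$, by Theorem~\ref{thm:slope}(c). In particular, projecting the learned denoiser onto a fixed ball containing the data restores the slope $\Slin$: by Tweedie's formula, it makes $\zeta$ uniformly bounded without increasing $\delta(\zeta)$.
\end{remark}

\subsection{Collinear data and two atoms}

For data on a line, the variational problem reduces to a single number. It shows that adding one coordinate of pure noise makes the partition strictly more sensitive.

\begin{proposition}\label{prop:twoatoms}
Suppose that $K_1\cup K_2\subset\R v$, and let $S:=\lim_{\delta\downarrow0}M(\delta)/\delta$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The numbers $f_t(0)$ and $\theta:=\|\RR\|^2$ do not depend on $d$, and
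\[
S^2=4f_t(0)\,\theta\quad\text{if }d=1,\qquad S^2=4f_t(0)\big(1+\max\{1,\theta\}\big)\quad\text{if }d\ge2 .
\]
\item Let $p_0=\frac12(\delta_\mu+\delta_{-\mu})$ with $\mu\ne0$, fix $t_0$, and put $r_t:=|\mu|/h_t$. Then $f_t(0)=\varphi(r_t)/(2r_t)$, and with $\xi_m\sim N(m,m)$ and $\beta:=1+m/r_t^2$,
\begin{equation}\label{eq:theta}
\theta=\int_0^{r_{t_0}^2-r_t^2}\sqrt{\frac\beta{2\pi m}}\;\E\Big[e^{-\xi_m^2/(2m\beta)}\sech^4\xi_m\Big]\dd m .
\end{equation}
There is a unique $t_*>t_0$ at which $\theta=1$, and $t_*\ge\frac12\log(1+2|\mu|^2)$. For $d\ge2$, the identity $S=2\sqrt{\varphi(r_t)/r_t}$ holds if and only if $t\le t_*$, and $t\mapsto S$ is not differentiable at $t_*$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The process $v\cdot Y$ is the one-dimensional sampler. The functions $u_\tau$ and $\omega:=\omega_{\tau,0}$ depend only on the coordinate along $v$ and agree with their one-dimensional versions. Hence $f_t(0)$ does not depend on $d$, and
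\[
\theta':=\E_y\int_0^{\tau_0}\omega\,|\nabla u_\tau|^2\dd\tau
\]
depends neither on $y\in\Gamma$ nor on $d$. By the Cauchy--Schwarz inequality, $|\RR\zeta(y)|^2\le\theta'\,\E_y\int|\zeta|^2/\omega\dd\tau$ on $\Gamma$, so \eqref{eq:omega} gives $\|\RR\|^2\le\theta'$. For $\zeta^*:=\omega\nabla u_\tau$ we have $\RR\zeta^*=\theta'$ on $\Gamma$ and, by \eqref{eq:omega} again, $\|\zeta^*\|^2=\theta'\sigma(\Gamma)$. Thus $\theta=\theta'$, and the norm is attained at a field with constant response. It follows that $\Slin^2=2\theta\sigma(\Gamma)$ and
\[
J=\sigma(\Gamma)\sup_{\ell\in\R}\Big\{1+\Theta(\ell)-\frac{\ell^2}{2\theta}\Big\}=\tfrac12\sigma(\Gamma)\big(1+\max\{1,\theta\}\big).
\]
Theorem~\ref{thm:slope} now gives both formulas.

(ii) Rescale so that $h=1$ and the atoms are at $\pm r$, where $r=r_t$. Then $u_\tau(z)=\tanh(rz/(1-\tau))$, $\omega(z)=\varphi_\tau(z)/r$, and $\sigma(\Gamma)=\varphi(r)/r$. Started at $0$, $Y_\tau$ is an equal mixture of the laws $N(\pm r\tau,\tau(1-\tau))$. Put $m:=r^2\tau/(1-\tau)$, so that $\beta=1/(1-\tau)$. Up to sign, $rY_\tau/(1-\tau)$ has the law of $\xi_m$, and substituting into the definition of $\theta'$ gives \eqref{eq:theta}.

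As $t$ increases, $\beta$ increases, and so does the positive integrand in \eqref{eq:theta}. The upper limit of integration increases with positive derivative. Hence $\theta$ is continuous and strictly increasing in $t$, with positive lower derivative. It tends to $0$ as $t\downarrow t_0$, and to $\infty$ as $t\to\infty$, because $\sqrt{\beta/m}\ge1/r_t$. This gives $t_*$, and the assertions about $S$ follow from (i). Finally, $g=D=2|\mu|$, so the inequality $1=\theta\le\kappa$ at $t_*$ reads $h_{t_*}^2\ge2|\mu|^2$.
\end{proof}

\begin{remark}[A sharp threshold in fixed dimension]
For two equal atoms, the modes of the noised density split at $t_{\rm s}=\frac12\log(1+|\mu|^2)$, while the layer width and the clone-agreement probability vary smoothly with $t$ \cite[Proposition~4.1]{Boz}. For $d\ge2$ the slope $S$ has a corner at $t_*>t_{\rm s}$, so moving traps alone are optimal throughout the bimodal range. In dimension one, the experiment of \cite[Section~6.1]{Boz} uses constant score errors $0.02$, $0.1$, $0.25$ and reports disagreement masses $0.0078$, $0.039$, $0.097$. These are nearly proportional to the error, in agreement with the exponent $1$.
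\end{remark}

\section{Conclusion}\label{sec:conclusion}

For two convexly separated classes, the square root in the stability bound of \cite{Boz} can be replaced by the power $\frac23$, and in dimension at least two by no higher power if only the density of the log-odds is controlled. For a fixed data law the disagreement is linear in the score error. Its slope is given by linear response on the line and for bounded errors. For unrestricted errors in higher dimension, diverting a few trajectories contributes at the same order, and it accounts for the whole slope when $h^2+D^2/2\le g^2$. These results concern the worst case and the sampler with a cutoff. We have not treated more than two classes, or interfaces with singular points, which can occur without convex separation.

\appendix
\section{The remainder in dimension one}\label{app:line}

We prove \eqref{eq:negligible} for $d=1$. We take $v=1$, write $\Gamma=\{y_0\}$, drop the index $j$, and put $V_\tau:=\hat u_\tau-u_\tau$.

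\emph{A uniform bound.} Two solutions of the learned equation driven by the same Brownian motion cannot cross, and $u_{\tau_0}$ is increasing. Hence every $\hat u_\tau$ is nondecreasing. By \eqref{eq:grad}, the functions $u_\tau$ are uniformly Lipschitz. Therefore, if $|V_\tau(z)|=\eta$, then $|V_\tau|\ge\eta/2$ on an interval of length $\eta/C$ with endpoint $z$. On the other hand, \eqref{eq:k} and \eqref{eq:pinsker} on $[\tau,\tau_0]$ give $\int V_\tau^2\dd\rho_\tau\le2\delta^2$. As $\rho_\tau$ is bounded below on compact sets,
\begin{equation}\label{eq:sup}
|V_\tau(z)|\le C\delta^{2/3}\qquad(|z-y_0|\le1,\ 0\le\tau\le\tau_0).
\end{equation}

\emph{Stopping near the interface.} Fix $0<\varepsilon<\min\{1,\tau_0\}$, and let $\delta$ be so small that $N$ lies within $\varepsilon/2$ of $y_0$. Let $T$ be the first time at which $|Y_\tau-y_0|\ge\varepsilon$ or $\tau=\varepsilon$. For a path started in $N$, $|U_\tau|\le\beta_\varepsilon$ up to time $T$, where $\beta_\varepsilon\to0$ as $\varepsilon\downarrow0$. For $y\in N$, the strong Markov property gives
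\[
V_0(y)=\big(\hat\E_yU_T-u(y)\big)+\big(\hat\E_y-\E_y\big)V_T(Y_T)+\E_yV_T(Y_T).
\]
By Proposition~\ref{prop:expansion}, the first term differs from $\E_y\int_0^T\zeta\,u_\tau'\dd\tau$ by at most $2\beta_\varepsilon k(y)$. By \eqref{eq:pinsker} and \eqref{eq:sup}, the second has modulus at most $C\delta^{2/3}\sqrt{k(y)}$. By \eqref{eq:remainder} for the sampler started at $(T,Y_T)$, the third differs from $\E_y\int_T^{\tau_0}\zeta\,u_\tau'\dd\tau$ by at most $\E_y\int_T^{\tau_0}|\zeta|^2\dd\tau$. We integrate over $N$, using $\rho(N)\le C\delta$ and the Cauchy--Schwarz inequality for the second term. With $Y_0\sim\rho$, this gives
\[
\int_N|V_0-\RR\zeta|\dd\rho\le2\beta_\varepsilon\delta^2+C\delta^{13/6}+2\delta^2\sup_{\tau,z}\Prob(Y_0\in N,\ T<\tau\mid Y_\tau=z).
\]
The supremum tends to $0$ with $\delta$. Indeed, fix $s\in(0,\varepsilon)$. For $\tau\ge s$ the probability is at most $C\delta/\sqrt s$, by \eqref{eq:pi}. For $\tau\le s$ the event forces the reversed path, which is a Brownian motion, to oscillate by at least $\varepsilon/2$ within time $s$, and the probability of this tends to $0$ with $s$. Dividing by $\delta^2$ and letting first $\delta$ and then $\varepsilon$ tend to $0$ proves \eqref{eq:negligible}. \qed

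\end{document}
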